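# Fewer Abstract States than Actions: The Compression–Value Staircase of Grid Worlds

Claude

*Autonomous unpublished manuscript*

## Abstract

One abstract state per action is enough to copy a deterministic expert, so compression trades off against value only below that number. We chart this range for mazes in $\mathbb Z^d$, which have $2d$ actions. With $k$ abstract states and effective horizon $T$, the optimal worst-case value loss per unit of distance is a staircase. It has order $1/T$ for $d<k<2d$, order $T^{-1/2}$ for $k=d$, order $(\log T)^{-\Theta(1)}$ for $d/2\le k<d$, and order one for $k<d/2$. Simple abstract policies achieve these rates in every maze, and the lower bounds hold already in a grid without walls. The main step shows that a lattice walk choosing adaptively among fewer than $d$ nearest-neighbor step laws cannot reach every target at a polynomial rate. Earlier theorems on such walks assume centered, full-dimensional laws. Ours allows drift and degeneracy, with constants that depend only on $d$.

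## 1 Introduction

A state abstraction sorts the states of an environment into a few classes, and the agent then acts on the class alone. Abel et al. (2019) treat this as lossy compression. Their Compression-Value Abstraction (CVA) objective adds the number of abstract states to a multiple of the value lost against an expert. They optimize an Information Bottleneck proxy for it.

Their Four Rooms experiment contains a curious result. The domain has four actions, yet two abstract states recover almost all of the expert's value, while one abstract state loses much of it. With two abstract states, the agent cannot even be told which action to take. It has to randomize, and the abstraction has to repair its mistakes.

We ask: *what is each abstract state worth when there are fewer of them than actions?* One might expect a gradual decline in value, or an answer that depends on the walls. For grid worlds of any dimension, we find that the worst-case rate changes at only four places, $k=\lceil d/2\rceil$, $d$, $d+1$ and $2d$, up to the power of a logarithm. Walls do not move these thresholds.

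Concretely, we view an abstraction as a controller that picks one of $k$ step laws for a random walk. The upper bounds then follow from classical estimates. Most of our work goes into lower bounds that hold for all step laws, including laws tuned to the discount factor.

## 2 Background

**Mazes.** Fix $d\ge2$. A maze is a connected subgraph of $\mathbb Z^d$, finite or infinite, with a terminal goal cell $g$. The actions are $\mathcal A=\{\pm e_1,\dots,\pm e_d\}$. An action crosses the corresponding edge if it is present, and otherwise leaves the agent in place. The discount is $\gamma=1-1/T$, with $T\ge2$. The value of a policy at $s$ is $\mathbb E_s\gamma^{\tau_g}$, where $\tau_g$ is the hitting time of $g$. The expert follows shortest paths, so $V^E(s)=\gamma^{\operatorname{dist}(s,g)}$.

**State abstraction.** An abstraction $\phi$ maps cells to $\{1,\dots,k\}$. An abstract policy $\pi=(\pi_1,\dots,\pi_k)$ lists $k$ laws on $\mathcal A$. At $s$ the agent samples from $\pi_{\phi(s)}$, and we write $V^{\phi,\pi}$ for its value. The CVA objective is
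$$k+\beta\,\mathbb E_{\rho_E}\big[V^E(s)-V^{\phi,\pi}(s)\big],$$
where $\rho_E$ is the expert's discounted state occupancy.

**Adaptive walks.** A *rule* chooses which $\pi_j$ to use at each step, and may use history and randomness. Deterministic and stochastic abstractions are both rules.

Throughout, $c,C>0$ and the constants in $O$, $\Theta$ and $\asymp$ depend only on $d$ unless we say otherwise.

## 3 The Compression–Value Staircase

**Definition 1** (Worst-case loss).
$$\Delta_k(T):=\sup_{\text{mazes}}\ \inf_{\phi,\pi}\ \sup_{s\ne g}\ \frac{V^E(s)-V^{\phi,\pi}(s)}{\operatorname{dist}(s,g)}.$$

The *open task* is the full grid $\mathbb Z^d$ with goal $0$ and a start drawn uniformly from the goal's neighbors. The expert finishes it in one step, so off the goal $\rho_E$ is the start distribution.

**Theorem 1.** *The worst-case loss is as follows.*

| Abstract states | $\Delta_k(T)$ |
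|---|---|
| $k\ge 2d$ | $0$ |
| $d<k<2d$ | $\Theta(1/T)$ |
| $k=d$ | $\Theta(T^{-1/2})$ |
| $d/2\le k<d$ | between $c(\log T)^{-C}$ and $C/\log T$ |
| $k<d/2$ | $\Theta(1)$ |

*The upper bounds use an abstract policy that depends only on $d$ and $k$. The lower bounds hold for the expected loss on the open task, even for stochastic abstractions. In the fourth row, the lower bound improves to $c/\log T$ when $d=2$. In any dimension it improves to $c_\pi/\log T$ for each fixed $\pi$.*

A box of radius $CT^2$ can replace the infinite grid, since this changes values by at most $e^{-CT}$ up to a constant factor. All proofs are in the supplementary material below.

### 3.1 Three Abstract Policies for Every Maze

The upper bounds need two lemmas. The first reduces the problem to crossing one edge.

**Lemma 1.** *Fix a maze and $\pi$. Suppose that for all adjacent cells $x,y$, some rule has $\mathbb E_x\gamma^{\tau_y}\ge1-\eta$ when termination at $g$ is ignored. Then some deterministic $\phi$ has $V^{\phi,\pi}(s)\ge1-\eta\operatorname{dist}(s,g)$ for all $s$.*

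**Lemma 2.** *In every maze, the hypothesis of Lemma 1 holds with:*

1. *$\eta=2d/T$, for the $d$ point masses on $+e_i$ together with the uniform law on $\{-e_1,\dots,-e_d\}$;*
2. *$\eta=C/\sqrt T$, for the $d$ uniform laws on $\{\pm e_i\}$;*
3. *$\eta=C/\log T$, for the $\lceil d/2\rceil$ uniform laws on $\{\pm e_{2j-1},\pm e_{2j}\}$, where the last uses one axis if $d$ is odd.*

### 3.2 Lower Bounds

On the full grid, define
$$q(x):=1-\sup_{\text{rules}}\mathbb E_x\gamma^{\tau_0},\qquad q^*:=\max_{a\in\mathcal A}q(a).$$

**Theorem 2.** *Let $\pi_1,\dots,\pi_k$ be arbitrary laws on $\mathcal A$.*

1. *If $k\le d$, then $q^*\ge c/\sqrt T$.*
2. *If $k<d$, then $q^*\ge c(\log T)^{-C}$ and $q^*\ge c_\pi/\log T$. If also $d=2$, then $q^*\ge c/\log T$.*
3. *If $k<d/2$, then $q^*\ge c$.*

Part 2 is the hardest. When $k<d$, the equations
$$\mathbb E_{\xi\sim\pi_j}\,e^{\xi\cdot w}=1\qquad(j=1,\dots,k)\tag{1}$$
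have a complex curve of solutions $w\in\mathbb C^d$ through $0$. Here the dot product is bilinear. Each solution makes $e^{X_t\cdot w}$ a martingale under every rule, where $X_t$ is the agent's position. Three lemmas turn this curve into a logarithmic obstruction.

The first supplies a potential. Let $z\in\mathbb C^{2L}$, let $1\le n\le L$, and let $\xi$ be a bounded complex random variable. Using real derivatives on $\mathbb C=\mathbb R^2$, put
$$\mathcal L_{n,\xi}F:=\tfrac12\,\mathbb E\,D^2_{z_n}F[\xi,\xi]-\tfrac12\,D_{z_{2n}}F[\mathbb E\xi^2].$$
Under this operator, diffusion in coordinate $n$ forces a drift in coordinate $2n$.

**Lemma 3.** *There is a locally Hölder function $F:\mathbb C^{2L}\setminus\{0\}\to\mathbb R$ such that $F((R^lz_l)_l)=F(z)+\log R$ for all $R>0$, and $\mathcal L_{n,\xi}F\ge0$ as a distribution for all $n$ and $\xi$.*

The second applies this potential over a range of scales on which the curve has a stable shape.

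**Definition 2** (Regular annulus). Let $w(s)=\sum_{l\in\mathbb Z}w_ls^l$ be a holomorphic solution of (1) near $\{e^{-\ell}\le|s|\le1\}$. Put $Z_l(x)=x\cdot w_l$ and $S_r(x)=\max_{|s|=r}|x\cdot w(s)|$. The annulus is *$(L,\Lambda)$-regular* if the following hold for all $r\in[e^{-\ell},1]$.

- **(R1)** For $x\in\mathbb R^d$, both $S_r(x)\le\|x\|_1$ and $S_r(x)\le\Lambda\max_{|l|\le L}|Z_l(x)|r^l$.
- **(R2)** For each $j$, an index $n_j$ independent of $r$ maximizes $\mathbb E_{\xi\sim\pi_j}|Z_l(\xi)|^2r^{2l}$ over $|l|\le L$.

For a seminorm $N$, let $Q(N):=\inf\{q(x):x\in\mathbb Z^d,\ N(x)\ge1\}$, with $\inf\emptyset=1$.

**Lemma 4.** *On an $(L,\Lambda)$-regular annulus,*
$$Q(S_1)\ge\frac{c_{L,\Lambda}\,Q(S_{e^{-\ell}})}{\min\{1+\ell,\log T\}}.$$

The third shows that boundedly many annuli suffice, however small the probabilities in $\pi$ are.

**Lemma 5.** *If $k<d$, there are seminorms $(N_t)_{t\ge t_0}$, independent of $T$, with these properties.*

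1. *$\max_iN_{t_0}(e_i)\ge c$, and $\max_iN_t(e_i)\to0$ as $t\to\infty$.*
2. *$N_t\asymp N_{t'}$ whenever $|t-t'|\le1$.*
3. *$[t_0,\infty)$ splits into at most $C$ intervals. Each either has length at most $C$, or has the property that every subinterval $[t,t']$ carries a regular annulus with $L,\Lambda\le C$, $\ell\le t'-t$, $S_1\asymp N_t$ and $S_{e^{-\ell}}\asymp N_{t'}$.*

## 4 Examples

### 4.1 Planar Mazes

For $d=2$, Theorem 1 is tight at every size. One, two, three and four abstract states lose $\Theta(1/\log T)$, $\Theta(T^{-1/2})$, $\Theta(1/T)$ and $0$. The second abstract state is the one that turns a logarithmic rate into a polynomial one. This agrees qualitatively with the Four Rooms experiment, although that domain has slip noise and ours does not.

### 4.2 The Two Objectives on the Open Task

Theorem 1 gives the exact size of the CVA-optimal abstraction on the open task for all large $T$:

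| Multiplier $\beta$ | Optimal $k$ |
|---|---|
| a sufficiently large constant | $\lceil d/2\rceil$ |
| $T^a$, $0<a<1/2$ | $d$ |
| $T^a$, $1/2<a<1$ | $d+1$ |
| $T^a$, $a>1$ | $2d$ |

In each row, the listed size has objective $k+o(1)$, and every smaller size has objective above $2d+1$.

The bottleneck proxy of Abel et al. (2019) can rank abstractions quite differently. It adds the entropy $H$ of the abstract state to $\beta$ times a KL distortion. With centroid policies on the open task, that distortion is $\log(2d)-H$. The $d+1$ groups of Lemma 2 have distortion $\frac12\log d$. If $3$ divides $d$, groups of six actions have distortion $\log6$. For $d>36$ and every $\beta>1$, the proxy therefore prefers the groups of six. They lose constant value, whereas the $d+1$ groups can lose $O(1/T)$.

## 5 Related Work

The top row of Theorem 1 is the $\pi^*$-irrelevance abstraction of Li, Walsh, and Littman (2006). Abel, Hershkowitz, and Littman (2016) bound the loss from merging nearly equivalent states. Singh, Jaakkola, and Jordan (1994) show that randomization helps when states are aliased. We know of no earlier characterization of the trade-off below the number of actions.

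The closest mathematical results concern self-interacting random walks with centered, full-dimensional step laws. Peres, Popov, and Sousi (2013) prove transience when $d\ge2k+1$ and construct a recurrent walk from $d$ laws. Eldan, Nazarov, and Peres (2018) prove transience whenever $k<d$. Abstract policies need satisfy neither hypothesis, and Lemma 2(3) shows that transience for $k<d$ then fails. Theorem 2(2) is the obstruction that survives.

Our proof of Theorem 2(3) starts from the idea of Peres, Popov, and Sousi of summing over all usage counts of the laws. Its Fourier form is familiar from additive processes (Khoshnevisan and Xiao 2002). We add an extremal choice of frequency domain, which makes the bound uniform in the laws.

We also borrow several classical ideas. The threshold $d+1$ reflects positive spanning sets (Davis 1954), and Lemma 2 uses the Dirichlet principle. Lemma 3 extends the logarithmic potential for conformal martingales (Getoor and Sharpe 1972), and Lemma 4 uses a correction in the style of Lamperti (1960). Doubling inequalities for algebraic functions appear in Roytwarf and Yomdin (1997), and decompositions into annuli in Binyamini and Novikov (2019).

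## 6 Conclusion

In $d$-dimensional mazes, $\lceil d/2\rceil$ abstract states are necessary and sufficient for vanishing loss, $d$ for polynomially small loss, $d+1$ for loss $O(1/T)$, and $2d$ for no loss. One gap remains. For $d\ge3$ and $d/2\le k<d$, we do not determine the power of $\log T$ when the abstract policy may depend on $T$. We also leave open the staircase for mazes with slip noise.

# Supplementary Material

## A Upper Bounds and Theorem 1

**Proof of Lemma 1.** Regard $\pi_1,\dots,\pi_k$ as the actions of a new MDP. A discounted MDP with countably many states, finitely many actions and bounded rewards has a deterministic stationary policy that is optimal among all rules at every state (Puterman 1994, Chapter 6). Let $\phi$ be that policy. We may assume $\eta\le1$. Concatenating the edge-crossing rules along a shortest path gives value at least $(1-\eta)^{\operatorname{dist}(s,g)}\ge1-\eta\operatorname{dist}(s,g)$. ∎

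**Proof of Lemma 2.** In part 1, an edge in a positive direction takes one step. For a negative direction, sample the uniform law and undo any wrong move. The expected time is at most $2d$, and $1-\gamma^\tau\le\tau/T$.

In parts 2 and 3, keep using the law that contains the required direction. Its kernel $P$ is symmetric on a subgraph of $\mathbb Z$ or $\mathbb Z^2$. The function $u(\cdot)=\mathbb E_\cdot\gamma^{\tau_y}$ lies in $\ell^2$ and solves $(I-\gamma P)u=\kappa\mathbf 1_y$, where
$$\kappa=1-\gamma Pu(y)\ge\tfrac\gamma4\,(1-u(x)).$$
Let $f$ be finitely supported with $f(y)=1$. Cauchy–Schwarz for the positive form $I-\gamma P$ gives
$$\kappa\le\langle f,(I-\gamma P)f\rangle\le T^{-1}\sum f^2+\sum_{\text{edges}}(\nabla f)^2.$$
Extending both sums to the whole line or plane only increases them. On the line, $f(v)=(1-|v-y|/\sqrt T)_+$ gives $O(T^{-1/2})$. In the plane, $f(v)=\big(1-\log(1+|v-y|)/\log(2T^{1/4})\big)_+$ gives $O(1/\log T)$. ∎

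**Proof of Theorem 1.** For $k\ge2d$, copy the expert. The bound $\Delta_k\le1$ is trivial, and the other upper bounds follow from Lemmas 1 and 2.

Let $k<2d$, and fix $\pi$. Each law gives probability above $1/2$ to at most one action. So some action $a$ has probability at most $1/2$ under every law, and the loss from $-a$ is at least $(\gamma-\gamma^2)/2\ge1/(4T)$. Some neighbor of the goal also has loss at least $q^*-1/T$. The larger of these two bounds is at least $q^*/5$. Averaging over the start costs a factor $2d$, and Theorem 2 finishes the proof. ∎

## B Theorem 2, Parts 1 and 3

Concatenating rules and using translation invariance gives
$$q(x+y)\le q(x)+q(y).\tag{2}$$
In particular, $N\le CN'$ implies $Q(N)\ge Q(N')/\lceil C\rceil$. Let $b_j$ denote the mean of $\pi_j$.

**Part 1.** Since $k\le d$, some $v$ with $\|v\|_\infty=1$ has $v\cdot b_j\ge0$ for all $j$. Put $\lambda=T^{-1/2}$. Then $\gamma\,\mathbb E_{\pi_j}e^{-\lambda v\cdot\xi}\le\gamma(1+\lambda^2)\le1$, so $\gamma^te^{-\lambda v\cdot X_t}$ is a supermartingale under every rule. For $a\in\mathcal A$ with $v\cdot a=1$, optional stopping gives $q(a)\ge1-e^{-\lambda}$. ∎

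**Part 3.** For fixed $T$, $q^*$ is continuous in $\pi$, so we may assume that every law has full support. Let $\hat\pi_j$ be the characteristic function of $\pi_j$. On $[-1,1]^d$,
$$|1-\hat\pi_j(\theta)|\asymp A_j(\theta):=|b_j\cdot\theta|+\mathbb E_{\pi_j}(\xi\cdot\theta)^2.$$
Indeed, the real part is comparable to the second term, and the imaginary part differs from $-b_j\cdot\theta$ by at most that term.

Fix $1<p<d/(2k)$. For $a\in(0,\infty)^k$, consider the symmetric convex body
$$K(a)=\{\theta\in[-1,1]^d:A_j(\theta)\le a_j\text{ for all }j\}.$$
Choose $a$ to maximize $\operatorname{vol}K(a)/\prod_ja_j^p$. A maximizer exists because full support gives $\operatorname{vol}K(a)\le\min\{2^d,C_\pi\min_ja_j^{d/2}\}$, so the ratio tends to zero outside compact sets. Write $K=K(a)$, and let $\nu$ be uniform on $K$. Maximality has two consequences.

First, $\nu(A_j\le2^{-m_j}a_j\text{ for all }j)\le\prod_j2^{-pm_j}$ for all $m\in\mathbb N^k$. Summing over dyadic level sets shows that $\Phi=\prod_j(a_j/A_j)$ satisfies
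$$\int\Phi^{(1+p)/2}\,d\nu\le C.\tag{3}$$

Second, some $\theta^*\in K$ has $|\theta_i^*|>1/2$ for some $i$. Otherwise $2K\subseteq K(4a)$, which would improve the ratio by the factor $2^d4^{-pk}>1$. Every slice $\{\theta_i=u\}$ of $K$ therefore spans a cone in $K$ of height at least $1/2$ with one of $\pm\theta^*$. So the $\nu$-density of $\theta_i$ is at most $2d$.

Let $\mu$ be the law of the difference of two independent uniform points of $K/2$. Then $\mu\le2^d\nu$, and $f(x)=\int e^{\mathrm i\theta\cdot x}d\mu$ is nonnegative. For $n\in\mathbb N^k$, let $W_n$ be a sum of independent steps, $n_j$ of them from $\pi_j$. Define
$$G(x)=\sum_{n\in\mathbb N^k}\mathbb Ef(x+W_n)=\int\frac{e^{\mathrm i\theta\cdot x}}{\prod_j(1-\hat\pi_j(\theta))}\,d\mu.$$
The equality follows by Abel summation, using (3) and $|1-\lambda\hat\pi_j|\ge|1-\hat\pi_j|/2$ for $0<\lambda<1$.

Averaging $G$ over a step of $\pi_j$ deletes the nonnegative terms with $n_j=0$. So $G(X_t)$ is a nonnegative supermartingale under every rule, and $1-q(x)\le G(x)/G(0)$.

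If $n_j\le c/a_j$ for all $j$, then $|1-\prod_j\hat\pi_j^{n_j}|\le1/2$ on $K$. Counting these $n$ gives $G(0)\ge c\prod_ja_j^{-1}$. By (3), Hölder's inequality and the density bound,
$$\frac1M\sum_{m=1}^M\frac{G(me_i)}{G(0)}\le C\int\min\Big\{1,\frac1{M|\theta_i|}\Big\}\,\Phi\,d\nu\le CM^{-c}.$$
Hence $q(me_i)\ge1/2$ for some $m\le C$, and (2) gives $q(e_i)\ge c$. ∎

## C Proof of Lemma 3

Constants in this section may depend on $L$. Let $G_1,\dots,G_L$ be independent standard real Gaussians. Define
$$Y_l=z_l\quad(L<l\le2L),\qquad Y_l=z_l+G_l\sqrt{2Y_{2l}}\quad(l\le L).$$
By symmetry of $G_l$, the choice of root does not affect the law. For odd $o\le2L$, call $\{o,2o,4o,\dots\}\cap[1,2L]$ its *chain*. Let $\Gamma_o(z)$ be the maximum of $|z_l|^{1/l}$ over the chain. Put
$$F_o(z)=\tfrac1o\,\mathbb E\log|Y_o|,\qquad F=\max_oF_o.$$
The scaling identity is immediate.

**Regularity.** For complex $a,\omega$ and a standard real Gaussian $G$,
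$$\Pr\big(|a+G\omega|<\epsilon\max\{|a|,|\omega|\}\big)\le C\epsilon.$$
To see this, assume $\omega\ne0$ and $\epsilon\le1/2$, and let $m=|a/\omega|$. The event confines $G$ to an interval of length at most $2\epsilon\max\{m,1\}$. When $m>1$, it also forces $|G|\ge m/2$.

Apply this bound down the chain. With probability at least $1-C\epsilon$, we get $|Y_o|\ge\epsilon^2\Gamma_o^o$. Also $\mathbb E|Y_o|\le C\Gamma_o^o$. Hence $F_o=\log\Gamma_o+O(1)$, and the truncation $F_o^\rho=\frac1o\mathbb E\log\max\{|Y_o|,\rho\}$ satisfies
$$0\le F_o^\rho-F_o\le C(\rho/\Gamma_o^o)^{1/2}.\tag{4}$$
Roots can be paired so that $|\sqrt y-\sqrt{y'}|\le|y-y'|^{1/2}$. Coupling the recursions in this way gives $|F_o^\rho(z)-F_o^\rho(z')|\le C\rho^{-1}|z-z'|^{1/(2L)}$ for $|z-z'|\le1$. Optimizing over $\rho$ with (4) shows that $F_o$ is locally Hölder where $\Gamma_o>0$. Near any $z\ne0$, only chains with $\Gamma_o(z)>0$ attain the maximum. So $F$ is locally Hölder.

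**One Gaussian step.** Let $u$ be continuous and subharmonic on $\mathbb C$, with at most linear growth. Put $\mathcal Su(z,y)=\mathbb E\,u(z+G\sqrt{2y})$. As a function of $y$, this has the same three properties. Indeed, it is subharmonic off $0$ by holomorphic composition, and continuity makes $0$ removable.

We claim that, with $b=-\frac12\mathbb E\xi^2$,
$$\tfrac12\,\mathbb E\,D_z^2\mathcal Su[\xi,\xi]+D_y\mathcal Su[b]\ge0\tag{5}$$
as a distribution. By mollification, assume that $u$ is smooth. For $y\neq0$, let $\omega=\sqrt{2y}$. Gaussian integration by parts gives
$$D_y\mathcal Su[b]=\mathbb E\,G\,Du(z+G\omega)[b/\omega]=\mathbb E\,D^2u(z+G\omega)[\omega,b/\omega].$$
This formula holds for every direction $b$ and is locally bounded. So $\mathcal Su$ is locally Lipschitz in $y$, and no singular term arises at $y=0$. Now use
$$D^2u[\alpha,\alpha']=2\operatorname{Re}(u_{zz}\alpha\alpha')+2u_{z\bar z}\operatorname{Re}(\alpha\overline{\alpha'}).$$
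The $u_{zz}$ terms in (5) cancel, leaving
$$\mathbb E\,u_{z\bar z}(z+G\omega)\cdot\big(\mathbb E|\xi|^2+2\operatorname{Re}(\omega\bar b/\bar\omega)\big).$$
This is nonnegative because $u_{z\bar z}\ge0$ and $2|b|\le\mathbb E|\xi|^2$.

**All steps.** If $n$ is outside the chain of $o$, then $\mathcal L_{n,\xi}F_o^\rho=0$. Otherwise, fix all coordinates except $z_n$ and $z_{2n}$. Applying $\mathcal S$ repeatedly to $\frac1o\log\max\{|\cdot|,\rho\}$ shows that
$$F_o^\rho=\mathbb E\,\mathcal Su(z_n,z_{2n}+W).$$
Here $u$ has the three properties above, and $W=Y_{2n}-z_{2n}$. Neither $u$ nor the law of $W$ depends on $(z_n,z_{2n})$. So (5) gives $\mathcal L_{n,\xi}F_o^\rho\ge0$, and (4) passes this to $F_o$ on $\{\Gamma_o>0\}$.

Finally, mollify each relevant $F_o$ and form $\lambda^{-1}\log\sum_oe^{\lambda F_o}$. This is convex and increasing in the $F_o$, so it preserves the inequality. Letting $\lambda\to\infty$ and removing the mollifier gives $\mathcal L_{n,\xi}F\ge0$. ∎

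## D Proof of Lemma 4

Constants in this section may depend on $L$ and $\Lambda$. Write $Z=(Z_1,\dots,Z_{2L})$ and $\Gamma(z)=\max_l|z_l|^{1/l}$. By scaling and compactness, $|F-\log\Gamma|\le C_0$. Set $K=e^{2C_0+1}$ and $B=\log(2K)+2C_0$.

**Step 1: one move.** Fix a radius $r$ for which $\epsilon=\max\{r,e^{-\ell}/r\}$ is sufficiently small. Let $\xi\sim\pi_j$ and $n=n_j$. Put $\delta_l=Z_l(\xi)r^l$ and $v_j=\mathbb E|\delta_n|^2$.

Cauchy's estimate and (R1) give $|\delta_l|\le1$ for all $l$, and $|\delta_l|\le\epsilon$ for $l\ge1$. With (R2), they also give $\mathbb E|\delta_l|^2\le Cv_j$ for all $l\in\mathbb Z$, at every radius of the annulus. Use this bound at radius $1$ for $l>n$, and at radius $e^{-\ell}$ for $l<n$. At radius $r$ it becomes
$$\mathbb E|\delta_l|^2\le C\epsilon^{2|l-n|}v_j.\tag{6}$$
So on $|s|=r$, the variable $\xi\cdot w(s)$ is within $C\epsilon\sqrt{v_j}$ of $Z_n(\xi)s^n$ in $L^2$.

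Let $\chi(y)=e^y-1-y$. On the unit disc, $|\chi(y)-\chi(y')|\le C|y-y'|(|y|+|y'|)$. Equation (1) therefore gives, uniformly on $|s|=r$,
$$\mathbb E\,\xi\cdot w(s)=-\mathbb E\chi(\xi\cdot w(s))=-\mathbb E\chi(Z_n(\xi)s^n)+O(\epsilon v_j).$$
If $n\le0$, the main term has no positive powers of $s$. If $n\ge1$, it equals $-\frac12\mathbb EZ_n(\xi)^2s^{2n}+O(\epsilon v_j)$. Taking Laurent coefficients yields
$$\mathbb E\delta_l=-\tfrac12\mathbf 1\{l=2n\}\,\mathbb E\delta_n^2+O(\epsilon v_j)\qquad(l\ge1).\tag{7}$$

**Step 2: one epoch.** Let $u_1>B$ be a large constant. Start at $x$ with $U=F(Z(x))\in(u_1,\ell-u_1)$, and take $r=1/\Gamma(Z(x))$. Then $\epsilon\asymp e^{-U}+e^{U-\ell}$ is small.

Follow $z_t=(Z_l(X_t)r^l)_{1\le l\le2L}$ under any rule. End the epoch at the first time $\sigma$ when either

- $\Gamma(z_t)\notin(1/K,K)$, or
- $|Z_l(X_t)|r^l\ge1$ for some $-L\le l\le0$.

Call the epoch an *escape* if the second event occurs or if $\sigma=\infty$. Up to time $\sigma$ we have $\Gamma(z_t)\in[1/(2K),2K]$, so the walk avoids $0$.

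We claim that for a constant $\theta\in(0,1]$,
$$\mathbb EF(z_\sigma)\ge F(z_0)-C\epsilon^\theta.\tag{8}$$
Assume $\sigma>0$. By (R1), $|X_t\cdot w(r)|\le C$ up to time $\sigma$. The martingale $e^{X_t\cdot w(r)}$ is thus bounded above and below in modulus. By Step 1, a move from $\pi_j$ gives it conditional variance at least $cv_j$. Writing $j_t$ for the law used at time $t$, we obtain
$$\mathbb E\sum_{t<\sigma}v_{j_t}\le C.\tag{9}$$
Laws with $v_j=0$ do not move $z_t$, by (6). So when $\sigma=\infty$, the process $z_t$ is eventually constant and $z_\sigma$ is still defined.

Let $\tilde F$ be $F$ mollified at scale $\epsilon^{1/6}$. Near the range of $z_t$, its first three derivatives are $O(\epsilon^{-1/2})$. Taylor's formula with (6) and (7) gives
$$\mathbb E\tilde F(z+\delta)-\tilde F(z)=\mathbf 1\{n\ge1\}\,\mathcal L_{n,\delta_n}\tilde F(z)+O(\epsilon^{1/2}v_j)\ge-C\epsilon^{1/2}v_j.$$
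Sum this using (9). Hölder continuity gives $|\tilde F-F|\le C\epsilon^c$, and (8) follows.

**Step 3: successive epochs.** After an escape, put $U'=U+B$. Otherwise put $U'=F(Z(X_\sigma))$. The choice of $K$ and $B$, together with (8), gives
$$1\le|U'-U|\le B,\qquad\mathbb E[U'-U]\ge-C\epsilon^\theta.$$
Let $\psi(u)=u+e^{-\theta u/2}+e^{\theta(u-\ell)/2}$. On $[0,\ell]$ we have $u\le\psi(u)\le u+2$ and $0\le\psi'\le2$. Within distance $B$ of $U$, we also have $\psi''\ge c\epsilon^{\theta/2}$. For $u_1$ large enough,
$$\mathbb E\psi(U')-\psi(U)\ge c\epsilon^{\theta/2}-C\epsilon^\theta\ge\tfrac c2\,\epsilon^{\theta/2}.$$

Put $u_2=\min\{\ell-u_1,\log T+C_0\}$. Start with $U\in[u_1+3,u_2)$, and run epochs until an escape occurs or $U$ leaves $(u_1,u_2)$. This takes finitely many epochs almost surely, because $\psi(U)$ is bounded and its drift is bounded away from zero. By optional stopping, the process ends with an escape or with $U\ge u_2$ with probability at least $1/(u_2+B+2)$.

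**Step 4: conclusion.** Call $x$ *far* if $S_{e^{-\ell}}(x)\ge e^{-2L(u_1+C_0)}$ or $\|x\|_1\ge T$. By (2) and $1-\gamma^T\ge1/2$, every far point has $q(x)\ge cQ(S_{e^{-\ell}})$.

Cauchy's estimate and (R1) show that $x$ is far in each of these cases:

- $F(Z(x))\ge u_2$;
- $|Z_l(x)|r^l\ge1$ for some $l\le0$ and $r\in[e^{-\ell},1]$.

So on the event of Step 3, the walk either reaches a far point before $0$ or never reaches $0$.

Now let $S_1(x)\ge1$. By (R1), $|Z_l(x)|\ge1/\Lambda$ for some $|l|\le L$. Let $x'$ be a sufficiently large constant integer multiple of $x$. If $l\le0$, then $x'$ is far. If $l\ge1$, then $F(Z(x'))\ge u_1+3$, so either $x'$ is far or Step 3 applies. In every case,
$$q(x')\ge\frac{c\,Q(S_{e^{-\ell}})}{\min\{1+\ell,\log T\}}.$$
Inequality (2) transfers this bound to $x$. ∎

## E Proof of Lemma 5

We use Cartwright's theorem (Hayman 1994, Chapter 2): if $f=\sum a_nu^n$ is holomorphic on the unit disc and takes no value more than $p$ times, then $\max_{|u|\le3/4}|f|\le C_p\max_{n\le p}|a_n|$.

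**The curve.** In the variables $y_i=e^{w_i}$, (1) is a system of $k<d$ Laurent polynomial equations of bounded degree. It has the solution $\mathbf 1=(1,\dots,1)$, and every component of its solution set has positive dimension. Cut a component through $\mathbf 1$ by hyperplanes through $\mathbf 1$. By Bézout's inequality, this yields an irreducible curve of solutions through $\mathbf 1$, of degree at most $D=D(d)$.

Relabel so that $y_1$ is nonconstant on the curve, and put $\zeta=y_1-1$. A local branch gives algebraic functions $y_i(\zeta)$ that tend to $1$ as $\zeta\to0$. Each satisfies an irreducible equation of total degree at most $D$. Let $\Sigma$ be the set of nonzero $\zeta$ at which some branch has a zero, pole or branch point. Then $|\Sigma|\le C$.

Choose a constant $\delta\in(0,1/4]$ and an angle $\alpha$ at distance at least $4\delta$ from the arguments of all points of $\Sigma$. Substitute $\zeta=e^{\mathrm i\alpha-u}$. Then $w(u)=\log y$ is holomorphic on $|\operatorname{Im}u|<4\delta$, and we take the branch that tends to $0$ as $\operatorname{Re}u\to\infty$. Define
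$$N_t(x)=\max_{|u-t|\le\delta}|x\cdot w(u)|.$$

**Doubling.** The $u$-derivative of $x\cdot w$ is $-\zeta\sum_ix_iy_i'(\zeta)/y_i(\zeta)$. This is an algebraic function of $\zeta$, with degree bounded uniformly in $x$. On a $u$-disc of radius $4\delta$, it is therefore constant or takes each value at most $C$ times.

Apply Cartwright's theorem to this derivative, then integrate and use Cauchy's estimate. Whenever $w$ is holomorphic on $|u-u_0|<4\delta$, we obtain
$$\max_{|u-u_0|\le3\delta}|x\cdot w|\le C\max_{|u-u_0|\le\delta}|x\cdot w|.\tag{10}$$
Chaining such discs along the real axis proves part 2.

**Annuli.** Let $m=D!$. Call a real $t$ *good* if it is at distance at least $m+2$ from $-\log|\zeta|$ for every $\zeta\in\Sigma$. The remaining $t$ form at most $C$ intervals of length at most $C$.

For good $t$, the function $w$ continues to the strip $|\operatorname{Re}u-t|<m+2$, where $y$ has period $2\pi\mathrm im$. Chaining (10) gives
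$$|x\cdot w(u)|\le C_1N_t(x)\quad\text{for }|\operatorname{Re}u-t|\le m,\ |\operatorname{Im}u|\le2\pi m.\tag{11}$$

The continuous function $\max_iN_t(e_i)$ tends to $0$ as $t\to\infty$. It tends to $\infty$ as $t\to-\infty$, because $w_1=\log(1+\zeta)$. Let $t_0$ be the largest $t$ at which it equals $1/C_1$. This proves part 1.

For good $t\ge t_0$, (11) gives $|w_i|\le1$ on its rectangle. The difference $w(u+2\pi\mathrm im)-w(u)$ lies in $2\pi\mathrm i\mathbb Z^d$, so it must vanish. Thus $w$ is a single-valued function of $s=e^{-u/m}$ over each interval of good $t\ge t_0$.

Put $r=e^{-t/m}$. By (11) and Cauchy's estimate,
$$S_r(x)\le C_1N_t(x)\le\|x\|_1,\qquad|Z_l(x)|r^l\le C_1e^{-|l|}N_t(x).$$
We also have $N_t(x)\le\sum_l|Z_l(x)|r^le^{|l|/4}$. For a large constant $L$, the terms with $|l|>L$ contribute at most $N_t(x)/2$. Hence
$$N_t(x)\le C\max_{|l|\le L}|Z_l(x)|r^l\le CS_r(x).$$
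This proves (R1) and $S_r\asymp N_t$.

For each $j$, the quantities in (R2) are $2L+1$ monomials in $r$, so the largest changes at most $2L$ times. Subdivide the good intervals at these changes. Rescaling $s$ on any subinterval now gives a regular annulus, which proves part 3. ∎

## F Theorem 2, Part 2

**All dimensions.** Choose $t_1\ge t_0$ with $\max_iN_{t_1}(e_i)\le1/T$. Then $N_{t_1}(x)\ge1$ forces $\|x\|_1\ge T$, so $Q(N_{t_1})\ge1/2$.

Move from $t_1$ back to $t_0$ through the intervals of Lemma 5. By (2) and Lemma 5(2), each short interval costs a constant factor. By Lemma 4, each other interval costs a factor of at most $C\log T$. So $Q(N_{t_0})\ge c(\log T)^{-C}$. Lemma 5(1) and (2) give $q^*\ge cQ(N_{t_0})$, which is the first bound.

For fixed $\pi$, all intervals but the last have finite lengths independent of $T$. Only the last can cost more than a constant depending on $\pi$. This gives $q^*\ge c_\pi/\log T$.

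**The plane.** Let $d=2$, so there is a single law $p$. If $p(a)=0$ for some $a$, then $q(-a)=1$. Otherwise, put $\tilde p(\pm e_i)=\sqrt{p(e_i)p(-e_i)}$, which has total mass at most one.

The $p$-weight of a path from $e_i$ to $0$ is its $\tilde p$-weight times $\sqrt{p(-e_i)/p(e_i)}$. For paths from $-e_i$, the factor is the reciprocal. So $(1-q(e_i))(1-q(-e_i))$ can only increase when $p$ is replaced by the normalization of $\tilde p$. It therefore suffices to treat symmetric laws.

Let the two axes have probabilities $r_1\le r_2$. Write $1-q(e_1)$ as a ratio of discounted Green functions, and integrate out the second Fourier variable. This gives
$$q(e_1)=\frac{\int_{-\pi}^{\pi}(1-\cos\theta)J(\theta)\,d\theta}{\int_{-\pi}^{\pi}J(\theta)\,d\theta},$$
where
$$J=\big(a(a+2\gamma r_2)\big)^{-1/2},\qquad a(\theta)=\tfrac1T+\gamma r_1(1-\cos\theta).$$
Here $a+2\gamma r_2\in[1/2,2]$ and $a(\theta)/a(\pi)\ge\max\{1/T,(1-\cos\theta)/2\}$. Therefore
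$$J(\pi)\le J(\theta)\le CJ(\pi)\min\{\sqrt T,1/|\theta|\},$$
and $q(e_1)\ge c/\log T$. ∎
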